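\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage[square]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Minimax optimal subgroup identification\\ for general classes of treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgroup identification asks for the set of units whose conditional average treatment effect (CATE) exceeds a threshold. In observational studies with a rough propensity score and outcome regression, minimax rates for this problem are known when the CATE lies in a H\"older ball. We identify the quantity that determines them for general classes of effects. It is an explicit functional $I_n$ of the difference between two effects, and the smallest error probability for testing one effect against the other is $\exp\{-\Theta(I_n)\}$. This holds for arbitrary bounded measurable effects when the two nuisance functions are equally smooth, and for smooth differences otherwise. The covariate density is any known density bounded above and below; for smooth differences and nuisance smoothness below one, it need not be known. For every class of such effects, we characterize the minimax estimation error in $I_n$ by a local entropy, and the high-confidence minimax regret of subgroup identification by a modulus of continuity. One consequence is a single rate formula for smooth convex classes with polynomial entropy. Another is that the minimax exponent for a rectangular subgroup is discontinuous in the size of the effect. Such a subgroup can be located at the rate of a randomized trial even when a constant effect of the same size is undetectable.
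\end{abstract}

\section{Introduction}

Deciding who should be treated amounts to estimating a level set. Let $Y$ be an outcome, $A$ a binary treatment and $X$ a vector of $d$ covariates that suffice to control confounding. The CATE, and the subgroup that gains more than $\theta$ from treatment, are
\[
\tau(x)=\E(Y\mid A=1,X=x)-\E(Y\mid A=0,X=x),\qquad \Gamma_\tau=\{x:\tau(x)>\theta\}.
\]
In a randomized trial, two effects $\tau$ and $\tau'$ can be told apart with an error exponent of order $n\|\tau-\tau'\|_2^2$. This one fact yields minimax rates for smooth, additive, piecewise constant and many other classes \citep{lecam73,birge83,yangbarron99,yang99}. We ask what replaces $n\|\tau-\tau'\|_2^2$ in an observational study, where the propensity score and the control outcome regression are only known to be H\"older smooth, of orders $\alpha$ and $\beta$.

Sharp answers have so far been obtained one problem at a time, for a $\gamma$-smooth CATE. Put $s=(\alpha+\beta)/2$. Building on \citet{robins08,robins09}, \citet{kennedy24} found the pointwise rate
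\[
n^{-1/(2+d/\gamma)}\vee n^{-1/\{1+d/(4s)+d/(2\gamma)\}}.
\]
\citet{bonvini23} showed that its power $1+\xi$ is the rate for $\Gamma_\tau$ under a margin condition with exponent $\xi$. They observed that this is the level set result of \citet{rigollet09} with one rate substituted for another, and they proposed studying simple families of subgroups such as hyper-rectangles. \citet{liu26} obtained the $L_2$ and $L_\infty$ rates. These upper bounds need the covariate density to be known or accurately estimated. \citet{hou26} proved the pointwise lower bound for a uniform design, and showed that an unknown rough design can slow the rate; see also \citet{aronow26}. A sufficient condition for a single effect with bounded derivatives to be indistinguishable from zero is given in \citet[Lemma 4.1]{extrap}.

A separate literature treats general classes of effects or policies \citep{nie21,athey21,foster23}. It shows that the rate of a trial is attainable when the nuisance functions can be estimated fast enough. It does not determine what is possible when they cannot.

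\subsection{Our contribution}

We define a functional $I_n$ and prove that it is the information distance of an observational study. Theorem \ref{thm:test} gives robust tests with error exponent $I_n$. Theorem \ref{thm:mix} gives mixtures over the nuisance functions whose divergence from a common baseline is at most a multiple of $I_n$. Theorem \ref{thm:main} then characterizes estimation and subgroup identification over any class of effects satisfying Assumption \ref{ass}. When $\alpha=\beta$, that assumption places no restriction on the class.

For a smooth difference $\Delta=\tau-\tau'$, the functional reduces to
\begin{equation}\label{eq:phi}
I_n(\Delta)\asymp\int\phi_n(|\Delta(x)|)\,dx,\qquad \phi_n(t)=t^2m(t),\qquad m(t)=\min\{n,\;n^2t^{d/(2s)}\}.
\end{equation}
So for smooth contrasts of size $t$, the study is worth a trial with $m(t)$ participants. This explains the substitution noticed by \citet{bonvini23}, and extends it to additive, anisotropic and other models (Corollaries \ref{cor:entropy} and \ref{cor:margin}). For a rough difference, $I_n$ can be polynomially larger than \eqref{eq:phi}, because smooth confounding cannot imitate a sharp edge. This produces a discontinuous phase transition for rectangular subgroups (Corollary \ref{cor:rect}).

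Our tests start from the second-order estimators of \citet{robins08}. Our mixtures use the correlated nuisance fluctuations of \citet{robins09} and \citet{kennedy24}, a common baseline as in \citet{liu26}, and a decomposition of the sample into clusters as in \citet{shen20}. The main new step is to carry out both constructions at all resolutions at once, for a difference of arbitrary shape, so that they match without logarithmic loss.

\section{Notation}

We observe $n$ independent copies of $(X,A,Y)\in\cX\times\{0,1\}\times[-1,1]$, where $\cX=[0,1]^d$. The covariates have law $F$ and a density $f$ with $0<\underline f\le f\le\overline f<\infty$. The density is fixed and need not be smooth. It is known except in Proposition \ref{prop:unknown}. The nuisance functions are $\pi(x)=\Pb(A=1\mid X=x)$ and $\mu_0(x)=\E(Y\mid A=0,X=x)$.

An \emph{effect} is a measurable function with $|\tau|\le1/2$, and we fix $|\theta|\le1/4$. As in \citet{bonvini23}, the loss of a subgroup $G$ is its regret
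\[
d_H(G,\Gamma_\tau)=\int_{G\triangle\Gamma_\tau}|\tau(x)-\theta|f(x)\,dx .
\]
Norms $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products refer to Lebesgue measure, $\dist$ is the $L_2$ distance, and $\|x-y\|$ is the maximum norm on $\mathbb R^d$. Procedures may be randomized.

Fix $\alpha,\beta>0$ and an integer $R>\alpha+\beta$, and put $s=(\alpha+\beta)/2$ and $\sigma=\alpha\wedge\beta$. For integers $j,k\ge0$ and $0<t<R$, define, using weak derivatives,
\[
|g|_k=\max_{|\nu|\le R}2^{-k|\nu|}\|D^\nu g\|_\infty,\qquad
\|g\|_{t,j}=\inf\Big\{\sup_{k\ge j}2^{(k-j)t}|g_k|_k:\ g=\sum_{k\ge j}g_k\Big\}.
\]
Then $\|g\|_{t,0}$ is a standard norm for the H\"older--Zygmund space $B^t_{\infty\infty}$. This is the H\"older space of order $t$ when $t$ is not an integer, and is slightly larger when it is. The norm $\|g\|_{t,j}$ is the same norm after space is magnified by $2^j$.

\begin{definition}[Model]
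Fix $L>0$ and $\epsilon\in(0,1/2)$. Let $\cP(\tau)$ be the set of laws with covariate density $f$ and CATE $\tau$ such that
\[
\epsilon\le\pi\le1-\epsilon,\qquad \|\pi-1/2\|_{\alpha,0}\le L,\qquad \|\mu_0\|_{\beta,0}\le L .
\]
For a class $\cT$ of effects, let $\cP(\cT)=\bigcup_{\tau\in\cT}\cP(\tau)$.
\end{definition}

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,R,L,\epsilon,\underline f,\overline f$ and the constant $M$ below. In Section \ref{sec:examples} they may also depend on the fixed parameters of each example. All statements are for $n$ larger than such a constant.

\section{Estimation}

\subsection{Information distance \& setup}

Let $J$ be the least integer with $2^{Jd}\ge n$. For $j\ge J$ define
\[
n_j=n^22^{-jd},\qquad \cB_j=\{b:\|b\|_{\sigma,j}\le2^{-2sj}\}.
\]
The sample contains about $n_j$ pairs of units within distance $2^{-j}$ of each other. Up to a constant, $\cB_j$ contains the confounding bias that remains after adjusting at that resolution. It is convex, symmetric and, by the Arzel\`a--Ascoli theorem, compact in the uniform norm. Its elements are of size $O(2^{-2sj})$, and they are also smooth.

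\begin{definition}[Information distance]
For $\Delta\in L_2(\cX)$, let
\[
I_n(\Delta)=\sum_{j\ge J}n_j\,\dist^2(\Delta,\cB_j).
\]
\end{definition}

We also use a localized version. Let $j_0\ge J$, and let $S\subseteq\cX$ be a box that is a union of dyadic cubes of side $2^{-j_0}$. Then $I_n^{S,j_0}$ is the same sum over $j\ge j_0$, with all functions and norms defined on $S$. Thus $I_n=I_n^{\cX,J}$.

\begin{lemma}\label{lem:I}
There is a constant $\kappa\ge1$ for which the following hold.
\begin{enumerate}
\item[(i)] Each $I=I_n^{S,j_0}$ is even and convex, and $I(\Delta+\Delta')\le\kappa\{I(\Delta)+I(\Delta')\}$.
\item[(ii)] For $n'\ge n$, we have $2^{-d}(n'/n)I_n\le I_{n'}\le(n'/n)^2I_n$.
\item[(iii)] For all $\Delta$, we have $\int\phi_n(|\Delta|)\lesssim I_n(\Delta)\le2n\|\Delta\|_2^2$. If $\|\Delta\|_{2s,0}\le M$, then $I_n(\Delta)\asymp\int\phi_n(|\Delta|)$.
\end{enumerate}
\end{lemma}

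\subsection{Bound on testing error}

\begin{theorem}\label{thm:test}
Let $I=I_n^{S,j_0}$, and let $\tau_0,\tau_1$ be measurable functions on $S$ bounded by $1$. There are a constant $c_0>0$ and a test $\psi\in\{0,1\}$ with the following property. For $t\in\{0,1\}$, every effect $\tau$ with $I(\tau-\tau_t)\le c_0I(\tau_1-\tau_0)$, and every $P\in\cP(\tau)$,
\[
P^n(\psi\ne t)\le C\exp\{-cI(\tau_1-\tau_0)\}.
\]
\end{theorem}

No smoothness of the effects is required. At each resolution $j$, the test estimates the CATE in the direction that best separates $\tau_1-\tau_0$ from a multiple of $\cB_j$. It then sums these estimates with weights $n_j$.

For rough nuisance functions and smooth differences, the density is not needed.

\begin{proposition}\label{prop:unknown}
If $\alpha,\beta<1$ and $\|\tau_1-\tau_0\|_{2s,0}\le M$, then Theorem \ref{thm:test} holds for $I=I_n$ with a test that does not depend on $f$.
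\end{proposition}

\subsection{Bound on estimation error using a tournament}

We pass from tests to estimators by the method of \citet{birge06}. Let $\cN$ be a finite set of candidate functions bounded by $1$, and run one test for each unordered pair of candidates. Let $\mathcal D(g)$ be the largest value of $I(g-g')$ over the candidates $g'$ that beat $g$, or zero if there are none. Let $\widehat\tau$ minimize $\mathcal D$ over $\cN$.

\begin{lemma}\label{lem:tour}
If $P\in\cP(\tau)$, $g_0\in\cN$ and $y\ge I(\tau-g_0)/c_0$, then
\[
P^n\{I(\widehat\tau-g_0)>y\}\le C\sum_{g\in\cN:\,I(g-g_0)>y}e^{-cI(g-g_0)}\le Ce^{-cy/2}\sum_{g\in\cN}e^{-cI(g-g_0)/2}.
\]
\end{lemma}
\begin{proof}
If $\widehat\tau\neq g_0$, one of the two beats the other, so $I(\widehat\tau-g_0)\le\mathcal D(\widehat\tau)\vee\mathcal D(g_0)=\mathcal D(g_0)$. If $\mathcal D(g_0)>y$, then $g_0$ lost to some $g$ with $I(g-g_0)>y$. Theorem \ref{thm:test} applies to each such pair.
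\end{proof}

\section{Minimax lower bound}

The lower bounds need one condition.

\begin{assumption}\label{ass}
Either $\alpha=\beta$, or $\|\tau-\tau'\|_{2s,0}\le M$ for all $\tau,\tau'\in\cT$.
\end{assumption}

For a H\"older ball of order $\gamma$, the second alternative holds throughout the low-smoothness regime of \citet{bonvini23}, since that regime forces $\gamma>2s$.

\begin{theorem}\label{thm:mix}
Suppose Assumption \ref{ass} holds, and fix $\tau_0\in\cT$. For each $\tau\in\cT$ there is a mixture $Q_\tau$ of laws $P^n$, $P\in\cP(\tau)$, such that
\[
\KL(Q_\tau\|Q_{\tau_0})+\KL(Q_{\tau_0}\|Q_\tau)\le CI_n(\tau-\tau_0).
\]
\end{theorem}

The baseline $Q_{\tau_0}$ is the same for all $\tau$, so the theorem can be used in Fano's inequality. The two error probabilities of any test sum to at least $e^{-\KL}/2$ \citep[Lemma 2.6]{tsybakov09}. Together with Theorem \ref{thm:test}, this gives the error exponent.

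\begin{corollary}\label{cor:exp}
If the pair of effects $\{\tau_0,\tau_1\}$ satisfies Assumption \ref{ass}, then
\[
\tfrac12e^{-CI_n(\tau_1-\tau_0)}\le\inf_\psi\sum_{t=0}^1\sup_{P\in\cP(\tau_t)}P^n(\psi\ne t)\le Ce^{-cI_n(\tau_1-\tau_0)}.
\]
\end{corollary}

Now let $\cT$ be any class of effects, possibly depending on $n$. Write $\cT(\tau_0,r)=\{\tau\in\cT:I_n(\tau-\tau_0)\le r\}$. Let $\mathcal H_n(r)$ be the logarithm of the largest size of a subset of some $\cT(\tau_0,2r)$, $\tau_0\in\cT$, whose distinct elements satisfy $I_n(\tau-\tau')>r$. Define an effective dimension and a modulus, the latter in the spirit of \citet{donoho91}:
\[
D_n=\sup\{r>0:\mathcal H_n(r)>r\},\qquad
\Omega_n(r)=\sup_{\tau_0\in\cT}\ \inf_G\ \sup_{\tau\in\cT(\tau_0,r)}d_H(G,\Gamma_\tau).
\]
Here $\sup\emptyset=0$. Let $\mathcal R_n(r)$ be the minimax regret at confidence $1-e^{-r}$. That is, it is the infimum of the $\rho$ for which some $\widehat\Gamma$ satisfies $P^n\{d_H(\widehat\Gamma,\Gamma_\tau)>\rho\}\le e^{-r}$ for all $P\in\cP(\cT)$.

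\begin{theorem}\label{thm:main}
There are constants $c,C$ and an integer constant $B$ such that the following hold for every class $\cT$ satisfying Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] With $Bn$ observations, some estimator satisfies $\Pb\{I_n(\widehat\tau-\tau)>Cr\}\le e^{-r}$ for all $r\ge D_n\vee1$ and all $P\in\cP(\cT)$.
\item[(b)] If $D_n\ge6$, then with $\lfloor n/B\rfloor$ observations every estimator satisfies $\Pb\{I_n(\widehat\tau-\tau)>cD_n\}\ge1/2$ in the worst case over $\cP(\cT)$.
\item[(c)] For all $r\ge D_n\vee6$,
\[
\tfrac14\,\Omega_n(cr)\le\mathcal R_{Bn}(r)\le\Omega_n(Cr).
\]
\end{enumerate}
Part (a) and the upper bound in (c) hold without Assumption \ref{ass}.
\end{theorem}

The class need not be convex or compact. When $D_n$ is bounded, part (c) describes the regret at ordinary confidence levels. For larger classes it describes the regret at high confidence, and the next section obtains expected regret directly from Theorems \ref{thm:test} and \ref{thm:mix}.

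\section{Examples}\label{sec:examples}

\subsection{Smooth effects}

For $p>0$, the equation $\phi_n(r)=r^{-p}$ has the solution
\[
r_n(p)=n^{-1/(2+p)}\vee n^{-1/\{1+d/(4s)+p/2\}}.
\]

\begin{corollary}\label{cor:entropy}
Let $\cT=\theta+\mathcal F$, where $\mathcal F$ is convex, symmetric, bounded by $1/4$, bounded in $\|\cdot\|_{2s,0}$, and contains a nonzero constant. Suppose its metric entropies in $L_1$ and in $L_\infty$ are both of order $t^{-p}$ as the radius $t$ tends to zero. Then
\[
\inf_{\widehat\Gamma}\sup_{\cP(\cT)}\E\,d_H(\widehat\Gamma,\Gamma_\tau)\ \asymp\ \inf_{\widehat\tau}\sup_{\cP(\cT)}\E\|\widehat\tau-\tau\|_2\ \asymp\ r_n(p).
\]
\end{corollary}

Hence the trial rate $n^{-1/(2+p)}$ is attainable if and only if $\alpha+\beta\ge d/(2+p)$. For smoothness orders at least $2s$, the corollary covers H\"older balls ($p=d/\gamma$), additive effects ($p=1/\gamma$), sums of interactions among $d_0$ covariates ($p=d_0/\gamma$) and anisotropic H\"older balls ($p=\sum_i1/\gamma_i$).

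The localized distance handles margin conditions. The next result allows few effect modifiers among many confounders. For $d_0=d$ it gives the rate of \citet{bonvini23}, now for each fixed design.

\begin{corollary}\label{cor:margin}
Let $\cT$ consist of the effects that depend only on the first $d_0$ covariates, have $\tau-\theta$ in a fixed H\"older ball of order $\gamma$, and satisfy $\Pb\{0<|\tau(X)-\theta|<t\}\le c_1t^\xi$ for all $t>0$. Suppose $\gamma\ge2s$ or $d_0=d$. Then the minimax expected regret is $\lesssim r_n(d_0/\gamma)^{1+\xi}$, and it is of this order if $\xi\gamma<1$.
\end{corollary}

\subsection{Rectangular subgroups}

Let $\mathcal G$ be the family of rectangles $\prod_i[a_i,b_i]$ with $a_i\in[1/8,3/8]$ and $b_i\in[5/8,7/8]$. For $G\in\mathcal G$, let $\tau_G$ equal $\theta+\delta$ on $G$ and $\theta-\delta$ elsewhere. The regret is then $\delta F(\widehat\Gamma\triangle G)$.

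\begin{corollary}\label{cor:rect}
Let $\alpha=\beta=s$, $d\ge2$, $\delta=n^{-u}$ with $u>0$, and $\cT=\{\tau_G:G\in\mathcal G\}$. Put $u_c=s(d+1)/\{d(2s+1)\}$. Then
\[
\inf_{\widehat\Gamma}\sup_{\cP(\cT)}\E\,F(\widehat\Gamma\triangle G)\asymp
\begin{cases}
1\wedge(n\delta^2)^{-1}&\text{if }u<u_c,\\
1\wedge\{m(\delta)\delta^2\}^{-1}&\text{if }u\ge u_c.
\end{cases}
\]
\end{corollary}

The first rate is that of a randomized trial. If $s<(d-1)/4$, the two expressions differ by a power of $n$ at $u_c$, so the minimax exponent is discontinuous.

If $s<d(d-3)/\{4(d-1)\}$, then $u_c>4s/(4s+d)$, and the risk jumps from the trial rate to a constant. For $u$ between these two values we have $\phi_n(\delta)\to0$. By Theorem \ref{thm:mix}, no test then does asymptotically better than guessing between $\tau\equiv\theta+\delta$ and $\tau\equiv\theta-\delta$. For example, take $d=10$, $s=1$ and $\delta=n^{-1/3}$. One cannot tell whether everyone or no one is in the subgroup, yet a rectangular subgroup is located with error $n^{-1/3}$. As in a regression discontinuity design, the information comes from the edge.

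\section{Conclusions}

We have shown that $I_n$ plays the role in observational studies that $n\|\cdot\|_2^2$ plays in trials. For a new model of the effect, the analysis of confounding reduces to computing $I_n$, which is a problem in approximation theory.

Several questions remain. For rough effects with $\alpha\ne\beta$ we have proved only upper bounds. Proposition \ref{prop:unknown} extends Theorem \ref{thm:main} and Corollaries \ref{cor:exp} and \ref{cor:entropy} to unknown densities when $\alpha,\beta<1$ and differences are smooth, with an extra factor $\overline f/\underline f$ in the upper bound of part (c). When $\alpha\vee\beta>1$, the results of \citet{hou26} indicate that an unknown rough density calls for a different distance. Finally, the tournament uses $\alpha$ and $\beta$ and can be expensive to compute. Adaptive and efficient versions would be useful.

\begin{thebibliography}{99}
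\bibitem[Aronow and Lopatto(2026)]{aronow26} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem[arXiv:2612.45279(2027)]{extrap} Extrapolation beyond overlap: Minimax risk and model sensitivity. Preprint, arXiv:2612.45279, 2027.
\bibitem[Athey and Wager(2021)]{athey21} S. Athey and S. Wager. Policy learning with observational data. \emph{Econometrica}, 89:133--161, 2021.
\bibitem[Birg\'e(1983)]{birge83} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.
\bibitem[Birg\'e(2006)]{birge06} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.
\bibitem[Bonvini et~al.(2023)]{bonvini23} M. Bonvini, E. H. Kennedy and L. J. Keele. Minimax optimal subgroup identification. arXiv:2306.17464, 2023.
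\bibitem[Cohen et~al.(1993)]{cdv93} A. Cohen, I. Daubechies and P. Vial. Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.}, 1:54--81, 1993.
\bibitem[Donoho and Liu(1991)]{donoho91} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.
\bibitem[Foster and Syrgkanis(2023)]{foster23} D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 51:879--908, 2023.
\bibitem[Hou and Li(2026)]{hou26} Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem[Kennedy et~al.(2024)]{kennedy24} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 52:793--816, 2024.
\bibitem[Last and Penrose(2018)]{last18} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
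\bibitem[Le~Cam(1973)]{lecam73} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.
\bibitem[Liu and Neykov(2026)]{liu26} S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
\bibitem[Nie and Wager(2021)]{nie21} X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika}, 108:299--319, 2021.
\bibitem[Rigollet and Vert(2009)]{rigollet09} P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level sets. \emph{Bernoulli}, 15:1154--1178, 2009.
\bibitem[Robins et~al.(2008)]{robins08} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421, 2008.
\bibitem[Robins et~al.(2009)]{robins09} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3:1305--1321, 2009.
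\bibitem[Shen et~al.(2020)]{shen20} Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 48:3589--3618, 2020.
\bibitem[Tsybakov(2009)]{tsybakov09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Yang(1999)]{yang99} Y. Yang. Minimax nonparametric classification. I. Rates of convergence. \emph{IEEE Trans. Inform. Theory}, 45:2271--2284, 1999.
\bibitem[Yang and Barron(1999)]{yangbarron99} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:I}}

We first define smoothing operators on $S$. For $j\ge j_0$ let $P_jg=\sum_Q\chi_Q\,p_Q(g)$. Here $Q$ runs over the dyadic cubes of side $2^{-j}$ in $S$, and $p_Q(g)$ is the least squares polynomial of degree less than $R$ for $g$ on $Q$. The $\chi_Q$ form a partition of unity on $S$, with $\chi_Q$ supported in the concentric double of $Q$ and $|\chi_Q|_j\lesssim1$. Thus $P_j$ reproduces polynomials of degree less than $R$. Its kernel $K_j(x,y)$ vanishes for $\|x-y\|>2^{1-j}$ and satisfies $|K_j(\cdot,y)|_j\lesssim2^{jd}$.

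\begin{lemma}\label{lem:smooth}
Let $0<t<R$. Uniformly in $S$ and $j$:
\begin{enumerate}
\item[(a)] $\|P_jg\|_2\lesssim\|g\|_2$ and $\|P_jg\|_{t,j}\le|P_jg|_j\lesssim\|g\|_\infty\lesssim\|g\|_{t,j}$.
\item[(b)] On the part of $S$ in any cube of side $\ell$, $g$ is uniformly within $C(2^j\ell)^t\|g\|_{t,j}$ of a polynomial of degree less than $R$. This holds for all $j\ge0$.
\item[(c)] $\|g-P_jg\|_{t,j}\lesssim2^{-jt}\|g\|_{t,0}$, and hence $\|g\|_{t,j}\lesssim\|g\|_\infty+2^{-jt}\|g\|_{t,0}$.
\item[(d)] $\|gh\|_{t,j}\lesssim\|g\|_{t,j}\|h\|_{t,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the kernel bounds and a geometric sum. For (b), write $g=\sum g_k$, replace $g_k$ by a Taylor polynomial when $2^k\ell\le1$, and discard the other terms. The error is at most $C\|g\|_{t,j}\sum_k2^{-(k-j)t}\min\{1,(2^k\ell)^R\}$, which has the stated order.

By (b) with $j=0$, locality and polynomial reproduction, $|(P_{k+1}-P_k)g|_k\lesssim2^{-kt}\|g\|_{t,0}$ and $P_kg\to g$ uniformly. Summing over $k\ge j$ gives (c). For (d), group the products $g_kh_{k'}$ by $k\vee k'$ and use $|g_kh_{k'}|_{k\vee k'}\le2^R|g_k|_k|h_{k'}|_{k'}$.
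\end{proof}

(i) A squared distance to a symmetric convex set is even and convex. By definition, $\cB_{j+1}\subseteq2^{-(2s-\sigma)}\cB_j\subseteq2^{-s}\cB_j$. For an integer $i\ge1/s$ this gives $\dist(2\Delta,\cB_j)\le2\dist(\Delta,\cB_{j+i})$, so $I(2\Delta)\le4\cdot2^{id}I(\Delta)$. The claim follows by convexity.

(ii) Let $J'\ge J$ be the base level for $n'$. The upper bound is immediate. For the lower bound, shift the index by $J'-J$, and use that $\dist(\Delta,\cB_j)$ is nondecreasing in $j$ and $2^{(J'-J)d}\le2^dn'/n$.

(iii) We have $\sum_jn_j\le2n_J\le2n$, which gives the general upper bound. Since $n_j$ is geometric, for each fixed $K>0$
\begin{equation}\label{eq:ladder}
\sum_{j\ge J}n_j(t-K2^{-2sj})_+^2\ \asymp\ t^2\sum_{j\ge J}n_j\one\{t\ge K2^{-2sj}\}\ \asymp\ \phi_n(t).
\end{equation}
Elements of $\cB_j$ are bounded by $C2^{-2sj}$, so \eqref{eq:ladder} gives the lower bound.

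Now suppose $\|\Delta\|_{2s,0}\le M$, and let $w=\mathrm{sign}(\Delta)(|\Delta|-2^{-2sj})_+$. By Lemma \ref{lem:smooth},
\[
\Delta-P_jw=(\Delta-P_j\Delta)+P_j(\Delta-w)\in C\cB_j .
\]
Hence $\dist(\Delta/C,\cB_j)\lesssim\|w\|_2$. Sum over $j$, and apply \eqref{eq:ladder} and (i). \qed

\section{Proof of Theorem \ref{thm:test}}

Write $\Delta=\tau_1-\tau_0$ and $\tau=\tau_0+t\Delta+\zeta$, where $I(\zeta)\le c_0I(\Delta)$. Since $I(\Delta)\le8n$, by enlarging $C$ we may assume that both $n$ and $I(\Delta)$ exceed any given constant. Sums run over $j_0\le j\le3J$. The omitted levels have $\sum_{j>3J}n_j\le1$.

We use a Poisson number of observations with mean $\bar n=n/2$. This number exceeds $n$ with probability at most $e^{-cn}$, which the claimed bound absorbs.

\subsection*{Step 1: Choice of directions}

Let $K\ge1$ be a constant chosen below. Let $b_j$ be the $L_2$ projection of $\Delta$ onto $K\cB_j$, and put
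\[
w_j=\Delta-b_j,\qquad N_j=\sup_{b\in\cB_j}|\langle w_j,b\rangle|,\qquad V=\sum_jn_j\|w_j\|_2^2,\qquad N=\sum_jn_jN_j .
\]
The optimality condition for a projection gives $\langle w_j,b_j\rangle=KN_j$. Therefore
\[
W:=\sum_jn_j\langle w_j,\Delta\rangle=V+KN .
\]
By Lemma \ref{lem:I}(i), $V\ge K^2I(\Delta/K)-4\ge c_KI(\Delta)$ for some $c_K>0$.

Let $\omega=\pi(1-\pi)$. The possible functions $1/\omega$ are uniformly bounded and equicontinuous. So for each $\eta>0$ there is a finite set $\mathcal W$ of smooth functions on $\cX$, bounded independently of $\eta$, such that every $\omega$ has some $g\in\mathcal W$ with $\|g\omega-1\|_\infty\le\eta$. We call such a $g$ accurate. For $n$ large, $\|g\|_{\sigma,j}\le|g|_j\le C$ for all $g\in\mathcal W$ and $j\ge J$, with $C$ independent of $\eta$.

\subsection*{Step 2: The statistic}

Let $\widetilde Y=Y-A\tau_0(X)$ and $\mu=\E(\widetilde Y\mid X)=\mu_0+\pi(\tau-\tau_0)$. For a bounded function $u$ on $S$, define
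\[
H_j^u(x,y)=\int u(z)K_j(z,x)K_j(z,y)\,dz-u(x)K_j(x,y)-u(y)K_j(y,x).
\]
Since $\E(A\widetilde Y\mid X)=\pi\mu+\omega(\tau-\tau_0)$, we have
\begin{align}
\Psi_j(u)&:=\int u(x)\E(A\widetilde Y\mid X=x)\,dx+\iint H_j^u(x,y)\pi(x)\mu(y)\,dx\,dy\nonumber\\
&=\big\langle u,\ \omega(\tau-\tau_0)+(\pi-P_j\pi)(\mu-P_j\mu)\big\rangle.\label{eq:Psi}
\end{align}
For $g\in\mathcal W$, put $u_{j_0}=gw_{j_0}\sum_jn_j/n_{j_0}$ and $u_j=g(w_j-w_{j_0})$ for $j>j_0$. We have $\|w_j-w_{j_0}\|_\infty\lesssim K2^{-2sJ}$ and $\|w_{j_0}\|_2\le\|w_j\|_2$. Hence, for $n$ large,
\begin{equation}\label{eq:u}
\sum_j\|u_j\|_\infty\lesssim1,\qquad \sum_jn_j\|u_j\|_2^2\lesssim V .
\end{equation}
Let $h=\sum_jn_ju_j$ and $H=\sum_jn_jH_j^{u_j}$, extended by zero outside $S$. Then $H(x,y)=0$ unless $y\in U(x):=\{y:\|x-y\|\le2^{2-J}\}$.

Let $E_i$ be the event that $U(X_i)$ contains no observation other than $i$. Let $E_{ii'}$ be the event that it contains none other than $i$ and $i'$. Define
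\[
T_g=\sum_i\frac{e^{\bar nF\{U(X_i)\}}A_i}{\bar nf(X_i)}\bigg\{h(X_i)\widetilde Y_i\one_{E_i}+\sum_{i'\ne i}\frac{H(X_i,X_{i'})\widetilde Y_{i'}}{\bar nf(X_{i'})}\one_{E_{ii'}}\bigg\}.
\]
By the Mecke formula \citep[Theorem 4.4]{last18}, the expectation of such a sum is an integral over the summed points, with the other points forming an independent Poisson sample. The exponential factor cancels the probability that this sample misses $U(X_i)$. So $\E T_g=\sum_jn_j\Psi_j(u_j)$. We set $\psi=\one\{\max_{g\in\mathcal W}T_g>W/2\}$.

\subsection*{Step 3: Bound on the bias}

By \eqref{eq:Psi}, $\Psi_j(gw)=\langle w,t\Delta+r_j\rangle$, where
\begin{align*}
r_j={}&t(g\omega-1)\Delta+g\omega\zeta+g(\pi-P_j\pi)(\mu_0-P_j\mu_0)\\
&+g(\pi-P_j\pi)(\mathrm{Id}-P_j)\{\pi(t\Delta+\zeta)\}.
\end{align*}
It follows that
\[
\E T_g-tW=\sum_jn_j\big\{\langle w_j,r_j\rangle-\langle w_{j_0},r_j\rangle+\langle w_{j_0},r_{j_0}\rangle\big\}.
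\]
Say that a sequence $(r_j)$ has size $(p_1,p_2)$ if $\sum_jn_j\dist^2(r_j,p_1\cB_j)\le p_2^2V$. In that case Cauchy--Schwarz, $\cB_j\subseteq\cB_{j_0}$ and $\sum_jn_j\le2n_{j_0}$ give
\begin{equation}\label{eq:bias}
|\E T_g-tW|\le5(p_1N+p_2V).
\end{equation}
The constant sequence $\Delta$ has size $(K,1)$, and $\zeta$ has size $(1,p_0)$ with $p_0^2=c_0/c_K$. Suppose that $t=0$ or that $g$ is accurate. By Lemma \ref{lem:smooth}, uniformly in $j\ge J$,
\[
t\|g\omega-1\|_{\sigma,j}\lesssim\eta+o(1),\qquad \|\pi-P_j\pi\|_{\sigma,j}\lesssim2^{-j\alpha},\qquad \|\mu_0-P_j\mu_0\|_{\sigma,j}\lesssim2^{-j\beta}.
\]
Moreover, $P_j$ and multiplication by $g$, $\pi$ or $\omega$ are bounded operators for both $\|\cdot\|_2$ and $\|\cdot\|_{\sigma,j}$. Up to constants independent of $\eta$ and $K$, the four terms of $r_j$ therefore have sizes
\[
\{\eta+o(1)\}(K,1),\qquad(1,p_0),\qquad(1,0),\qquad o(1)(K+1,1+p_0).
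\]
Choose $\eta$ small, then $K$ large, then $c_0$ small, then $n$ large. The sequence $(r_j)$ then has size $(K/20,1/20)$, and \eqref{eq:bias} gives $|\E T_g-tW|\le W/4$.

\subsection*{Step 4: Concentration}

Write $T_g=\sum_QT_Q$, where $T_Q$ collects the terms with $X_i$ in the dyadic cube $Q$ of side $2^{-J}$. Because of the indicators, $T_Q$ has at most two nonzero terms. By \eqref{eq:u}, $|h|\lesssim n$ and $|H|\lesssim n^2$. Also $\bar nF\{U(x)\}\lesssim1$. Hence
\[
|T_Q|\lesssim1,\qquad \sum_Q\E T_Q^2\lesssim n^{-1}\|h\|_2^2+n^{-2}\|H\|_2^2 .
\]
Cauchy--Schwarz gives $\|h\|_2^2\lesssim nV$. Next, $|n_jH_j^{u_j}(x,y)|$ is at most
\[
Cn^2\one\{\|x-y\|\le2^{2-j}\}\,\{|u_j(x)|+|u_j(y)|+\bar u_j(x)\},
\]
where $\bar u_j$ is a local average of $|u_j|$, with $\|\bar u_j\|_2\lesssim\|u_j\|_2$. Therefore
\[
n^{-2}\|H\|_2^2\lesssim\sum_{j,j'}n_{j\vee j'}\|u_j\|_2\|u_{j'}\|_2\lesssim V .
\]
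The last step uses the inequality
\begin{equation}\label{eq:schur}
\sum_{j,j'}n_{j\vee j'}z_jz_{j'}\lesssim\sum_jn_jz_j^2,
\end{equation}
which holds because $n_{j\vee j'}=2^{-|j-j'|d/2}\sqrt{n_jn_{j'}}$.

Each $T_Q$ depends only on observations within $2^{2-J}$ of $Q$. The cubes thus split into a bounded number of families, within each of which the $T_Q$ are independent. Bernstein's inequality for each family gives
\[
\Pb(|T_g-\E T_g|\ge W/4)\le C\exp\{-cW^2/(V+W)\}\le Ce^{-cV/2}.
\]
A union bound over $\mathcal W$ and Step 3 complete the proof. \qed

\section{Proof of Proposition \ref{prop:unknown}}

We use a Poisson sample and the notation $\Delta,t,\zeta$ as above. Put $\Phi(\Delta)=\int\phi_n(|\Delta|)$. By Lemma \ref{lem:I}(iii), $\Phi(\Delta)\asymp I_n(\Delta)$ and $\Phi(\zeta)\lesssim c_0\Phi(\Delta)$.

For $x,y$ in the same dyadic cube of side $2^{-J}$, let $h(x,y)$ be whichever of $\Delta(x),\Delta(y)$ is smaller in absolute value, provided that they have the same sign and this absolute value is at least $K\|x-y\|^{2s}$. In all other cases let $h(x,y)=0$. Put $V=n^2\iint h^2$.

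We claim that $V\gtrsim\Phi(\Delta)$. Let $K'$ be large relative to $K$ and $M$. Consider a dyadic cube $Q$ of side $2^{-j}$, $j\ge J$, with $t_Q=\sup_Q|\Delta|\ge K'2^{-2sj}$. By Lemma \ref{lem:smooth}(b), $\Delta$ is within $t_Q/8$ of a polynomial on $Q$. By equivalence of norms on polynomials, there is a subcube of side $c2^{-j}$ on which $\Delta$ has constant sign and $|\Delta|\ge t_Q/4$. Pairs in this subcube have $|h|\ge t_Q/4$. We keep only pairs at distance at least $c2^{-j}/2$, so that each pair is counted for boundedly many $j$. By \eqref{eq:ladder},
\[
V\gtrsim n^2\sum_j\sum_Q2^{-2jd}t_Q^2\ge\sum_jn_j\int\Delta^2\one\{|\Delta|\ge K'2^{-2sj}\}\gtrsim\Phi(\Delta).
\]

Let $\widetilde Y=Y-A\{\tau_0(X)+\tau_1(X)\}/2$. Let $T$ be the sum of $h(X,X')(A-A')(\widetilde Y-\widetilde Y')$ over the cubes of side $2^{-J}$ that contain exactly two observations. Such pairs have intensity of order $n^2$. With $e=(t-1/2)\Delta+\zeta$, the conditional mean of $(A-A')(\widetilde Y-\widetilde Y')$ at $(x,y)$ is
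\[
\pi(x)\{1-\pi(y)\}e(x)+\pi(y)\{1-\pi(x)\}e(y)+\{\pi(x)-\pi(y)\}\{\mu_0(x)-\mu_0(y)\}.
\]
Since $\alpha,\beta<1$, the last product is $O(|h|/K)$ wherever $h\neq0$. Also $n^2\int|h(x,y)|\,dy\lesssim|\Delta(x)|\,m(|\Delta(x)|)$. For $K$ large we obtain
\[
(2t-1)\E T\ge cV-C\int|\Delta|\,m(|\Delta|)\,|\zeta| .
\]
Splitting according to whether $|\zeta|\le\eta|\Delta|$ bounds the integral by $\eta\Phi(\Delta)+C_\eta\Phi(\zeta)$. Take $\eta$ and then $c_0$ small, so that $(2t-1)\E T\ge cV/2$. The summands of $T$ are independent and bounded, with total variance $O(V)$. Bernstein's inequality gives the result for $\psi=\one\{T>0\}$. \qed

\section{Proof of Theorem \ref{thm:mix}}

Let $\Delta=\tau-\tau_0$. We split $\Delta$ into one piece per resolution, and hide each piece behind nuisance fluctuations at that resolution. A piece then affects the likelihood only at observations that have a close enough neighbor. Let $q$ be a large integer constant and put $J_1=J+2q$.

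\subsection*{Step 1: Decomposition of the difference}

\begin{lemma}\label{lem:dec}
Under Assumption \ref{ass}, $\Delta=\sum_{j\ge J_1}\Delta_j$ pointwise, where, with constants independent of $q$:
\begin{enumerate}
\item[(a)] $\sum_{j\ge J_1}n_j\|\Delta_j\|_2^2\lesssim I_n(\Delta)$.
\item[(b)] For $j>J_1$, $\|\Delta_j\|_\infty\lesssim2^{-2sj}$. If $\alpha\ne\beta$, then also $|\Delta_j|_j\lesssim2^{-2sj}$.
\item[(c)] $\big\|\sum_{j>J_1}2^{j\sigma}\chi_j\Delta_j\big\|_{\alpha\vee\beta,0}\lesssim\sup_j|\chi_j|_j$ for all functions $\chi_j$.
\end{enumerate}
If $\Delta=0$, then all $\Delta_j=0$.
\end{lemma}
\begin{proof}
Take a tensor product wavelet basis on $\cX$ that is $C^R$ and has at least $R$ vanishing moments \citep{cdv93}. The wavelets $\psi_\lambda$ of level $k$ are orthonormal, have supports of diameter $O(2^{-k})$ with bounded overlap, and satisfy $|\psi_\lambda|_k\lesssim2^{kd/2}$. The orthogonal projection $\Pi_j$ that removes all levels $k\ge j$ satisfies $|\Pi_jg|_j\lesssim\|g\|_\infty$.

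For $\lambda$ of level $k$, write $c_\lambda(g)=2^{kd/2}\langle g,\psi_\lambda\rangle$. Lemma \ref{lem:smooth}(b) gives $|c_\lambda(g)|\lesssim2^{(j-k)t}\|g\|_{t,j}$. Let $b_j$ be the projection of $\Delta$ onto $\cB_j$, and put $w_j=\Delta-b_j$.

Suppose first that $\alpha=\beta$. Then $|c_\lambda(b_j)|\le C_12^{-s(j+k)}$ for a constant $C_1$. Define
\[
\mathcal E_j=\big\{\lambda\text{ of level }k\ge J_1:\ |c_\lambda(\Delta)|>2C_12^{-s(k+j\wedge k)}\big\},\qquad E_j=\sum_{\lambda\in\mathcal E_j}\langle\Delta,\psi_\lambda\rangle\psi_\lambda .
\]
On $\mathcal E_j$ we have $|c_\lambda(\Delta)|\le2|c_\lambda(w_j)|$, so $\|E_j\|_2\le2\|w_j\|_2$. The sets $\mathcal E_j$ increase with $j$. If $\lambda\in\mathcal E_j\setminus\mathcal E_{j-1}$, then
\begin{equation}\label{eq:new}
k\ge j\qquad\text{and}\qquad|c_\lambda(\Delta)|\lesssim2^{-s(j+k)}.
\end{equation}
Hence $\|E_j-E_{j-1}\|_\infty\lesssim2^{-2sj}$, and $E_j$ has a limit $E_\infty$. The coefficients of $\Delta-E_\infty$ at levels $k\ge J_1$ are $O(2^{-2sk})$. If $\alpha\ne\beta$, we set $E_j=E_\infty=0$, and this last statement holds by Assumption \ref{ass}.

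In both cases let $G_j=\Pi_j(w_j-E_j)$, so that $\|G_j\|_2\le3\|w_j\|_2$. Since
\[
w_j-E_j=(\Delta-E_\infty)-b_j+(E_\infty-E_j),
\]
we have $\|G_j-(\Delta-E_\infty)\|_\infty\lesssim2^{-2sj}$. The function $G_j-G_{j-1}$ is fixed by $\Pi_j$, so $|G_j-G_{j-1}|_j\lesssim2^{-2sj}$.

Put $\Delta_j=(E_j-E_{j-1})+(G_j-G_{j-1})$ for $j>J_1$, and $\Delta_{J_1}=\Delta-\sum_{j>J_1}\Delta_j$. The latter equals $E_{J_1}+G_{J_1}$ almost everywhere. This proves (a) and (b).

For (c), note that $|2^{j\sigma}\chi_j(G_j-G_{j-1})|_j\lesssim2^{-j(\alpha\vee\beta)}|\chi_j|_j$. In $\sum_j2^{js}\chi_j(E_j-E_{j-1})$, each wavelet occurs for at most one $j$. By \eqref{eq:new} and bounded overlap, the terms of level $k$ sum to a function with $|\cdot|_k\lesssim2^{-sk}\sup_j|\chi_j|_j$.
\end{proof}

\subsection*{Step 2: Construction of fluctuated distributions}

Let $\varphi$ be smooth and supported in $[-1,1]^d$, with $\sum_{z\in\mathbb Z^d}\varphi(x-z)^2=1$. For $j>J_1$ and independent uniform signs $\lambda_{jz}$, put
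\[
\Lambda_j(x)=\sum_z\lambda_{jz}\varphi(2^{j-q}x-z),\qquad a_j=2^{-(j-q/2)\sigma}.
\]
Then $\E\Lambda_j(x)=0$, $\E\Lambda_j(x)^2=1$ and $|\Lambda_j|_{j-q}\lesssim1$. Let $(U_j,V_j)=(a_j,\Delta_j/a_j)$ if $\alpha\le\beta$, and $(U_j,V_j)=(\Delta_j/a_j,a_j)$ otherwise.

Start from $\pi^{(J_1)}=1/2$, $\mu^{(J_1)}=0$ and $\tau^{(J_1)}=\tau_0+\Delta_{J_1}$, and define
\begin{align*}
\pi^{(j)}&=\pi^{(j-1)}+U_j\Lambda_j,\\
\mu^{(j)}&=\mu^{(j-1)}-\pi^{(j-1)}(1-\pi^{(j-1)})V_j\Lambda_j-\pi^{(j-1)}\Delta_j,\\
\tau^{(j)}&=\tau^{(j-1)}+\Delta_j .
\end{align*}
These converge uniformly to limits $(\pi,\mu_0,\tau)$. Let $Y\in\{-1,1\}$, and let $Q_\tau$ be the resulting law of the sample, averaged over the signs. The baseline $Q_{\tau_0}$ corresponds to $\Delta=0$.

We check that these laws are in the model. For fixed $q$,
\[
|\pi^{(j-1)}-1/2|_{j-q}\le2^{qR}|\pi^{(j-1)}-1/2|_j=o(1)
\]
uniformly in $j$. So $|\pi^{(j-1)}|_{j-q}\le1$ for $n$ large. Since $a_j=2^{-q\sigma/2}2^{-(j-q)\sigma}$, the series with amplitudes $a_j$ has norm $\|\cdot\|_{\sigma,0}\lesssim2^{-q\sigma/2}$. By Lemma \ref{lem:dec}(c), the series with amplitudes $\Delta_j/a_j$ has norm $\|\cdot\|_{\alpha\vee\beta,0}\lesssim2^{-q\sigma/2}$. By the same lemma, $\sum_j\pi^{(j-1)}\Delta_j$ has norm $\|\cdot\|_{\alpha\vee\beta,0}\lesssim2^{-J\sigma}$. For $q$ and then $n$ large, both nuisance norms are thus at most $L$.

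Finally, $\pi-1/2$ and $\mu_0$ tend to zero uniformly. So each law lies in $\cP(\tau)$, and each of the four values of $(A,Y)$ has conditional probability at least $1/16$.

\subsection*{Step 3: Cancellation at isolated observations}

The conditional law of $(A,Y)$ given $X=x$ is an affine function of $\pi$, $(1-\pi)\mu_0$ and $\pi(\mu_0+\tau)$. Let $p^{(j)}(a,y\mid x)$ be this law at stage $j$. Average over the signs of level $j$, and write $\pi',\mu',\tau'$ for the values at stage $j-1$. Since $U_jV_j=\Delta_j$, we get $\E\pi^{(j)}=\pi'$ and
\begin{align*}
\E\{(1-\pi^{(j)})\mu^{(j)}\}&=(1-\pi')(\mu'-\pi'\Delta_j)+\pi'(1-\pi')\Delta_j=(1-\pi')\mu',\\
\E\{\pi^{(j)}(\mu^{(j)}+\tau^{(j)})\}&=\pi'\{\mu'+\tau'+(1-\pi')\Delta_j\}-\pi'(1-\pi')\Delta_j=\pi'(\mu'+\tau').
\end{align*}
So $p^{(j)}(a,y\mid x)$ is a martingale in $j$.

Condition on the covariates $x_1,\dots,x_n$, which are distinct almost surely. Two points can share a sign of level $j$ only if they are within $2^{q+1-j}$ of each other. Let $j_i$ be the largest $j>J_1$ for which $x_i$ has another point within this distance, and let $j_i=J_1$ if there is no such $j$. The signs that affect $x_i$ at levels above $j_i$ affect no other point. Averaging them out shows that the conditional likelihood under $Q_\tau$ is
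\[
\E\prod_ip^{(j_i)}(A_i,Y_i\mid x_i).
\]
Join two points when they are within $2^{q-J_1}$ of each other, and call the connected components clusters. Different clusters use disjoint sets of signs. So the likelihood factorizes over clusters, under both $Q_\tau$ and $Q_{\tau_0}$.

\subsection*{Step 4: Bound for one cluster}

Consider a cluster of $\ell$ points and fix its treatments and outcomes. For $i$ in the cluster put
\[
\delta_{ij}=\Delta_j(x_i)\quad(J_1\le j\le j_i),\qquad v_{ij}=a_j\Lambda_j(x_i),\quad e_{ij}=\delta_{ij}\Lambda_j(x_i)/a_j\quad(J_1<j\le j_i).
\]
The product over the cluster is a polynomial $\mathcal L(v,e,\delta)$. The two likelihoods are $\E\mathcal L(v,e,\delta)$ and $\E\mathcal L(v,0,0)$.

For $n$ large, all arguments lie in the convex set where $\sum_j(|v_{ij}|+|e_{ij}|+|\delta_{ij}|)\le2$ for every $i$. By the recursion in Step 2, each factor and its first and second partial derivatives are bounded on this set by an absolute constant. The first and second partial derivatives of $\mathcal L$ are therefore at most $C_2^\ell$, with $C_2$ absolute.

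The difference between the likelihoods is
\[
\int_0^1\sum_{i,j}\E\Big\{\delta_{ij}\frac{\partial\mathcal L}{\partial\delta_{ij}}(v,te,t\delta)+e_{ij}\frac{\partial\mathcal L}{\partial e_{ij}}(v,te,t\delta)\Big\}\,dt .
\]
The first term is at most $C_2^\ell|\delta_{ij}|$ in absolute value. For the second, flip all signs of level $j$. This preserves their law and negates $e_{ij}$. It moves at most $2\ell$ arguments, each by $O(a_j)$, because $\|\Delta_j\|_\infty\lesssim2^{-2sj}\le a_j^2$. The expectation of the second term is therefore at most a constant times
\[
(|\delta_{ij}|/a_j)\cdot\ell C_2^\ell a_j=\ell C_2^\ell|\delta_{ij}| .
\]
There are $4^\ell$ possible treatments and outcomes, each with probability at least $16^{-\ell}$ under either law. Bounding $\KL$ by $\chi^2$, the divergence for the cluster in either direction is at most
\[
C\,C_3^\ell\sum_iS_i^2,\qquad S_i=\sum_{j=J_1}^{j_i}|\Delta_j(x_i)|,
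\]
where $C_3$ is absolute.

\subsection*{Step 5: Final bound}

Let $\ell_1$ be the size of the cluster of the first observation. The covariates have the same law under both mixtures, so both divergences are $\lesssim n\E(C_3^{\ell_1}S_1^2)$.

Let $j>J_1$ and $\ell\ge2$. If $\ell_1=\ell$ and $j_1\ge j$, then the cluster has a spanning tree with an edge of length at most $2^{q+1-j}$ at the first observation. There are at most $n^{\ell-1}/(\ell-1)!$ choices of the other vertices, $\ell^{\ell-2}$ trees, and $\ell$ choices of the short edge. Put $\varrho=\overline f\,2^{d-qd}$. Integrating from the leaves, the short edge contributes probability at most $\overline f\,2^{(q+2-j)d}$, and each other edge at most $\varrho/n$. Since $\ell^\ell/\ell!\le e^\ell$,
\[
\Pb(\ell_1=\ell,\ j_1\ge j\mid X_1)\le e^\ell\varrho^{\ell-2}\,n\overline f\,2^{(q+2-j)d}.
\]
Fix $q$ large enough that also $eC_3\varrho\le1/2$. Summing over $\ell$ gives
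\[
\E\big(C_3^{\ell_1}\one\{j_1\ge j\}\mid X_1\big)\lesssim n_j/n .
\]
This holds for $j=J_1$ too, because $\ell_1=1$ when $j_1=J_1$, and $n_{J_1}\asymp n$. Expanding $S_1^2$ and using \eqref{eq:schur} and Lemma \ref{lem:dec}(a), we conclude that
\[
n\E(C_3^{\ell_1}S_1^2)\lesssim\sum_{j,j'}n_{j\vee j'}\|\Delta_j\|_2\|\Delta_{j'}\|_2\lesssim I_n(\Delta).
\]
\qed

\section{Proof of Theorem \ref{thm:main}}

We use Fano's inequality in the following form. If $N$ laws each have divergence at most $K$ from a common law, then any rule for identifying the true one has average error probability at least $1-(K+\log2)/\log N$.

(a) Put $r_0=2(D_n\vee1)$. For $r\ge r_0$, a maximal separated subset shows that each $\cT(\tau_0,2r)$ is covered by at most $e^r$ balls of radius $r$ centered in $\cT$. Iterating, $\cT(\tau_0,y)$ is covered by at most $e^{2y}$ balls of radius $r_0$, for every $y\ge r_0$.

Let $\cN\subseteq\cT$ be a maximal set with pairwise $I_n>2\kappa r_0$. Each ball of radius $r_0$ contains at most one of its points, so $|\cN\cap\cT(\tau_0,y)|\le e^{2y}$. In particular $\cN$ is finite, because $I_n\le2n$ on $\cT-\cT$.

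Choose $g_0\in\cN$ with $I_n(\tau-g_0)\le2\kappa r_0$, and run the tournament with $I=I_{Bn}$. By Lemmas \ref{lem:I}(ii) and \ref{lem:tour}, for $y\ge 2\kappa r_0/(c_0\wedge1)$,
\[
\Pb\{I_{Bn}(\widehat\tau-g_0)>B^2y\}\le C\sum_{k\ge0}\exp\big(2^{k+2}y-c2^{-d}B2^ky\big)\le e^{-y},
\]
once $B$ is large. Outside this event, $I_n(\widehat\tau-\tau)\lesssim y$ by Lemma \ref{lem:I}.

(b) Choose $r>D_n/2\ge3$ with $\mathcal H_n(r)>r$. Take more than $e^r$ effects in some $\cT(\tau_0,2r)$ with pairwise $I_n>r$. By Theorem \ref{thm:mix} and Lemma \ref{lem:I}(ii), their mixtures at sample size $\lfloor n/B\rfloor$ have divergence at most $Cr/B\le r/4$ from the baseline. No function is within $D_n/(4\kappa)$ of two of them. Fano's inequality gives error probability at least $3/4-(\log2)/3>1/2$.

(c) With probability at least $1-e^{-r}$, the true effect lies in $\cT(\widehat\tau,Cr)$, and $\widehat\tau\in\cT$. Reporting a set that nearly minimizes the largest regret over this ball gives the upper bound.

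For the lower bound, suppose $\widehat\Gamma$ has regret at most $\rho$ with probability at least $1-e^{-r}$ throughout $\cP(\cT)$. Fix $\tau_0\in\cT$, and take the mixtures of Theorem \ref{thm:mix} at sample size $Bn$. For $\tau\in\cT(\tau_0,cr)$ let $\mathcal A_\tau=\{d_H(\widehat\Gamma,\Gamma_\tau)>\rho\}$, so that $Q_\tau(\mathcal A_\tau)\le e^{-r}$. By data processing, for $c$ small,
\[
rQ_{\tau_0}(\mathcal A_\tau)-\log2\le\KL(Q_{\tau_0}\|Q_\tau)\le r/8 .
\]
Thus $Q_{\tau_0}(\mathcal A_\tau)\le1/4$.

Define $G=\{x:Q_{\tau_0}(x\in\widehat\Gamma)>1/2\}$, which does not depend on $\tau$. For each $x\in G\triangle\Gamma_\tau$, the event $\{x\in\widehat\Gamma\triangle\Gamma_\tau\}\setminus\mathcal A_\tau$ has $Q_{\tau_0}$-probability at least $1/4$. By Fubini's theorem,
\[
\tfrac14d_H(G,\Gamma_\tau)\le\E_{Q_{\tau_0}}\big\{d_H(\widehat\Gamma,\Gamma_\tau)\one_{\mathcal A_\tau^c}\big\}\le\rho .
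\]
Hence $\Omega_n(cr)\le4\rho$. \qed

\section{Proofs of Corollaries \ref{cor:entropy}--\ref{cor:rect}}

\subsection*{Proof of Corollary \ref{cor:entropy}}

Write $r_n=r_n(p)$. Let $\cN\subseteq\cT$ be a uniform $r_n$-net with $\log|\cN|\lesssim r_n^{-p}=\phi_n(r_n)$. Lemmas \ref{lem:I} and \ref{lem:tour} give $\E I_n(\widehat\tau-\tau)\lesssim\phi_n(r_n)$. Since $t^2\le r_n^2+\phi_n(t)/m(r_n)$ for all $t\ge0$, we get $\E\|\widehat\tau-\tau\|_2^2\lesssim r_n^2$. Also $d_H(\Gamma_{\widehat\tau},\Gamma_\tau)\le\overline f\|\widehat\tau-\tau\|_2$ for any estimator. It remains to bound the regret from below.

Let $r=cr_n$. As in \citet{yangbarron99}, distribute an $L_1$ packing of $\mathcal F$ with separation $r$ among the cells of a uniform cover whose radius is a large multiple of $r$. This yields $g_1,\dots,g_N\in\mathcal F$ with $\log N\gtrsim r^{-p}$ and
\[
\|g_i-g_{i'}\|_1\ge r,\qquad\|g_i-g_{i'}\|_\infty\le Cr\qquad(i\ne i').
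\]
In particular $|g_i-g_{i'}|\ge r/2$ on a set of measure at least $1/(2C)$.

Let $t$ range over the boundedly many multiples of $r/8$ in $[-Cr,Cr]$. The effects $\tau_{it}=\theta+(g_i-g_1-t)/3$ lie in $\cT$. Wherever $|g_i-g_{i'}|\ge r/2$, some $t$ places $\tau_{it}$ and $\tau_{i't}$ on opposite sides of $\theta$, each at distance at least $r/24$. So, for any sets $G_t$ and $i\ne i'$,
\[
\sum_t\big\{d_H(G_t,\Gamma_{\tau_{it}})+d_H(G_t,\Gamma_{\tau_{i't}})\big\}\gtrsim r .
\]
For each $t$ draw an independent sample from $Q_{\tau_{it}}$, with baseline $\tau_0\equiv\theta$. The total divergence is $\lesssim\phi_n(Cr)\lesssim c^2r_n^{-p}$, which is at most $(\log N)/4$ for $c$ small. If the minimax regret were a sufficiently small multiple of $r$, minimizing $\sum_td_H(\widehat\Gamma_t,\Gamma_{\tau_{it}})$ over $i$ would recover the index with probability at least $0.9$. This contradicts Fano's inequality. \qed

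\subsection*{Proof of Corollary \ref{cor:margin}}

Write $r_n=r_n(d_0/\gamma)$, and take a dyadic $h\in[r_n^{1/\gamma},2r_n^{1/\gamma})$. Let $j_0$ be the least $j\ge J$ with $2^{-2sj}\le r_n$. Then $n_{j_0}\asymp m(r_n)$, and either hypothesis on $(\gamma,d_0)$ gives $2^{-j_0}\le h$. Partition $\cX$ into boxes $S=Q\times[0,1]^{d-d_0}$, with $Q$ dyadic of side $h$. Their volumes satisfy $n_{j_0}|S|r_n^2\asymp1$.

On each $S$, run the tournament with $I=I_n^{S,j_0}$. The candidates are the polynomials of degree less than $\gamma$, in the rescaled coordinates of $Q$, that have coefficients in $r_n\mathbb Z$ and are bounded by $1$. Some candidate $g_0$ is uniformly within $Cr_n$ of $\tau$ on $S$, so $I(\tau-g_0)\lesssim1$. If $g-g_0$ has coefficient vector $r_nz$, the first term of $I$ gives $I(g-g_0)\gtrsim(|z|-C)_+^2$. Lemma \ref{lem:tour} now yields
\[
\Pb\{|\widehat\tau(x)-\tau(x)|\ge t\}\le C\exp(-ct^2/r_n^2).
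\]
The regret of $\Gamma_{\widehat\tau}$ thus has expectation at most $C\int|\tau-\theta|\exp(-c|\tau-\theta|^2/r_n^2)\,dF$. Splitting $|\tau-\theta|/r_n$ into dyadic ranges and applying the margin condition bounds this by $Cr_n^{1+\xi}$.

For the lower bound let $r=cr_n$. In the first $d_0$ coordinates $v$, place $N=\lfloor c'r^\xi h^{-d_0}\rfloor$ disjoint bumps $\pm r(1-|v-v_i|^2/h^2)_+^\gamma$ around $\theta$, where $|\cdot|$ is the Euclidean norm. Since $\xi\gamma<1$, we have $N\to\infty$ and
\[
\Pb\{0<|\tau(X)-\theta|<t\}\lesssim c'r^\xi\min\{1,(t/r)^{1/\gamma}\}\le c't^\xi .
\]
So these effects lie in $\cT$ for $c$ and $c'$ small.

Their divergence from the baseline $\tau_0\equiv\theta$ is $\lesssim Nh^{d_0}\phi_n(r)\lesssim c^2N$. If $\gamma\ge2s$, this follows from Theorem \ref{thm:mix}. Otherwise $d_0=d$ and $m(r_n)=n$, and it follows by taking $\pi=1/2$, $\mu_0=0$ and $Y\in\{-1,1\}$.

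The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov09} gives $2^{N/8}$ sign patterns that differ pairwise in at least $N/8$ places. For any set, the regrets under two such patterns sum to $\gtrsim Nh^{d_0}r\asymp r_n^{1+\xi}$. Fano's inequality completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:rect}}

Let $\Delta=\tau_G-\tau_{G'}$, and let $t$ be the largest difference between corresponding endpoints, so that $t\asymp F(G\triangle G')$. Put $t_0=\delta^{1/s}n^{1/d}$. We claim that
\begin{equation}\label{eq:rect}
I_n(\Delta)\asymp n\delta^2(t\wedge t_0)+\phi_n(\delta)\,t .
\end{equation}
If $\delta\ge n^{-2s/d}$, this is Lemma \ref{lem:I}(iii). Assume therefore that $\delta<n^{-2s/d}$, so $t_0<n^{-1/d}$.

Lemma \ref{lem:I}(iii) gives $I_n(\Delta)\gtrsim\phi_n(\delta)t$. For the other term, consider two corresponding faces at distance $t$. Take segments perpendicular to them, centered on the outer face, with half-length $t'=t\wedge ct_0$ and remaining coordinates in $[3/8,5/8]^{d-1}$. On each segment, $\Delta$ is a step of height $2\delta$ at the midpoint. Its $L_2$ distance from polynomials of degree less than $R$ is thus $\gtrsim\delta\sqrt{t'}$. By Lemma \ref{lem:smooth}(b), any $b\in\cB_J$ is within $C(2^{-J}t')^s\le Cc^s\delta$ of such a polynomial on the segment. For $c$ small, integrating over the segments gives $\dist^2(\Delta,\cB_J)\gtrsim\delta^2t'$. This proves the lower bound in \eqref{eq:rect}.

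For the upper bound, we always have $\dist^2(\Delta,\cB_j)\le\|\Delta\|_2^2\lesssim\delta^2t$. Choose $C$ so that $|P_k\Delta|_k\le C\delta$ for all $k$. The levels with $2^{-2sj}<C\delta$ contribute $O\{\phi_n(\delta)t\}$. At any other level, let $k\ge j$ be the largest integer with $C\delta\le2^{-s(j+k)}$. Then $P_k\Delta\in\cB_j$, and $P_k\Delta=\Delta$ at distance more than $2^{1-k}$ from the faces. Hence
\[
\dist^2(\Delta,\cB_j)\lesssim\delta^2(t\wedge2^{-k})\lesssim\delta^2(t\wedge2^{j-J}t_0).
\]
Since $d\ge2$, summing with weights $n_j$ proves \eqref{eq:rect}.

Note that $n\delta^2t_0=n^{a}$ with $a=(2+1/s)(u_c-u)$. Let $\eta$ denote the rate claimed in the corollary. In both cases, \eqref{eq:rect} shows that $I_n(\Delta)\lesssim1$ whenever $t\le\eta$. Corollary \ref{cor:exp}, applied to two rectangles with $t=\eta/4$, gives the lower bound.

For the upper bound we may assume $\eta<1$. Run the tournament over rectangles whose endpoints lie on a grid of mesh $\eta$. There are polynomially many in $n$. Measure the integer offset $z$ of each from the one nearest the truth.

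If $u\ge u_c$, then \eqref{eq:rect} gives $I_n\gtrsim|z|$, and Lemma \ref{lem:tour} gives $\Pb(|\widehat z|>y)\le Ce^{-cy}$. If $u<u_c$, then $a>0$ and $I_n\gtrsim|z|\wedge n^a$. The last sum in Lemma \ref{lem:tour} is still bounded, so $\Pb(|\widehat z|>y)\le C\exp\{-c(y\wedge n^a)\}$. Since $|\widehat z|\lesssim n$, in both cases $\E|\widehat z|\lesssim1$. The risk is therefore $O(\eta)$. \qed

\end{document}
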